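# Linear Convergence and Limit Cycles of the Wake-Sleep Algorithm for Factor Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

The wake-sleep algorithm trains a generative model and a recognition model with local rules that descend two opposite Kullback-Leibler (KL) divergences. Its convergence has remained open even for factor analysis. There, Neal and Dayan observed convergence in 1997, but the known proof requires the sleep phase to run to completion between wake updates. In this work, we show that the answer at finite learning rates depends on whether the noise variances are learned. If they are fixed, the wake update is a preconditioned gradient of the *sleep* objective, so both phases descend one function. For any number of factors and any learning rates, the mean dynamics then reach a maximum likelihood solution from almost every initialization, linearly under an eigengap condition. If the variances are learned, convergence fails in general. For every choice of learning rates, there is an open set of problems with four variables and one factor in which the maximum likelihood estimate is unstable and there is an attracting limit cycle. We extend the convergence and the attraction to the cycle to the sample-based algorithm, and we give local rules that restore stability.

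## 1 Introduction

The wake-sleep algorithm [7] is a classical method for learning latent variable models, a precursor of the variational autoencoder [9], and a model of synaptic plasticity [4]. Its wake phase fits a generative model $p$ to data that have been completed by a recognition model. Its sleep phase fits the recognition model to samples from $p$. If $q$ denotes the joint law of the data and the recognized latent variables, the two phases are

$$\text{wake: decrease } \mathrm{KL}(q\,\|\,p) \text{ in } p,\qquad\qquad \text{sleep: decrease } \mathrm{KL}(p\,\|\,q)\text{ in } q .$$

Since the objectives differ, each phase may undo the progress of the other. Neal and Dayan [16] studied the algorithm for factor analysis, where both phases are delta rules. They found experimentally that it usually reaches the maximum likelihood estimate, and they left its convergence unproved.

In this work, we resolve this question. We write each update as the gradient of a single function multiplied by a state-dependent preconditioner, and we determine when that preconditioner is positive. Our results are as follows.

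1. With fixed noise variances, both phases decrease $\mathrm{KL}(p\,\|\,q)$, computed for Gaussian data with the true covariance. Every trajectory of the mean dynamics converges (Theorem 1).
2. In that setting, almost every trajectory reaches a global maximum of the likelihood, with or without lateral connections in the recognition model. Under an eigengap condition the convergence is linear, and the sample-based algorithm has squared error $O(1/t)$ (Theorems 2 and 3).
3. With learned variances and one factor, we give sufficient conditions for local linear convergence. It suffices to learn the variances slowly, or to divide each sleep update by the noise variance of its input (Theorem 4).
4. The unmodified algorithm does not converge in general. For any learning rates, it has an unstable maximum likelihood estimate and an attracting periodic orbit on an open set of covariances, which can be taken arbitrarily close to the model (Theorem 5).

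## 2 Related Work

The closest earlier result is that of Ikeda, Amari and Nakahara [8], who analyzed the one-factor model through information geometry. Their convergence argument lets the sleep phase reach its optimum between wake updates, which turns wake-sleep into a generalized EM algorithm. Theorem 5 shows that no fixed ratio of learning rates can replace this idealization on all problems. Theorem 2 shows that it is unnecessary when the variances are fixed.

The lack of a common objective is a standard criticism of wake-sleep [4, 9]. Later work changed the algorithm, for example by importance weighting [2] or by introducing a symmetric objective [3]. We analyze the original delta rules. To our knowledge, neither their global convergence at finite learning rates nor their failure to converge has been proved for factor analysis.

The likelihood landscape for a given noise covariance is classical [10, 19]. Lucas et al. [14] showed that linear variational autoencoders have no additional spurious maxima, and that a diagonal encoder covariance selects individual principal components. Lemma 4 is the analogue for the reverse divergence. Global stability has also been studied recently for Hebbian/anti-Hebbian networks [12], which use different local rules.

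To obtain rates, we combine the Polyak-Łojasiewicz (PL) inequality [17] with a time-dependent, possibly nonsymmetric preconditioner, as Radhakrishnan, Belkin and Uhler [18] do for generalized mirror descent. Our counterexample uses geometric singular perturbation theory [6]. The passage from mean dynamics to samples uses standard stochastic approximation arguments [1, 15].

## 3 Algorithm Description and Preliminaries

The data $x\in\mathbb R^n$ have mean zero, covariance $S\succ0$ and finite fourth moments. They need not be Gaussian. The **generative model** $p$ has $k<n$ factors:

$$y\sim\mathcal N(0,I_k),\qquad x\mid y\sim\mathcal N(Gy,\Psi),\qquad \Psi=\mathrm{diag}(\psi_1,\dots,\psi_n).$$

Its covariance is $C=GG^T+\Psi$. Maximizing the expected log-likelihood is equivalent to minimizing

$$\ell(G,\Psi)=\mathrm{KL}\big(\mathcal N(0,S)\,\|\,\mathcal N(0,C)\big).$$

The **recognition model** $q(y\mid x)$ is defined by

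$$y=Rx+Ly+\zeta,\qquad \zeta\sim\mathcal N(0,\Sigma),\qquad \Sigma=\mathrm{diag}(s_1,\dots,s_k).$$

In the *lateral* model, $L$ is a free strictly lower triangular matrix. In the *factorial* model, $L=0$. We write $N=I-L$.

Round $t$ draws a fresh data point $x$, a code $y\sim q(\cdot\mid x)$, and a sample $(\tilde x,\tilde y)\sim p$. With errors $e=x-Gy$ and $\tilde e=N\tilde y-R\tilde x$, the updates of [16] are

$$
\begin{aligned}
\text{wake:}\quad&\Delta G=\eta_t a\,e y^T, &&\Delta\psi_j=\eta_t b\,(e_j^2-\psi_j),\\
\text{sleep:}\quad&\Delta R=\eta_t c\,\tilde e\tilde x^T, &&\Delta s_i=\eta_t d\,(\tilde e_i^2-s_i),
\end{aligned}\tag{1}
$$

together with $\Delta L_{ij}=\eta_t c\,\tilde e_i\tilde y_j$ for each free entry of $L$. The learning rates satisfy $a,c,d>0$ and $b\ge0$. The case $b=0$ fixes the noise variances.

Let $w$ collect the learned parameters. It ranges over the open set $\mathcal W$ on which all variances are positive. Write (1) as $w_{t+1}=w_t+\eta_tU_t$. The **mean dynamics** are

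$$\dot w=h(w),\qquad h(w)=\mathbb E[U_t\mid w_t=w].\tag{2}$$

Alternating the two phases gives the same small-step limit. For (2), linear convergence means exponential decay in time.

The following is a continuous-time form of the PL argument in [17, 18]. It does not require a symmetric preconditioner.

**Lemma 1.** *Let $f\ge0$ and $\dot w=-P(t)\nabla f(w)$. Suppose that $P(t)$ is bounded, that $z^TP(t)z\ge\alpha\|z\|^2$ for all $z$, and that $2\mu f\le\|\nabla f\|^2\le2\bar\mu f$ along the trajectory, with $\alpha,\mu>0$. Then $f(w(t))\le e^{-2\alpha\mu t}f(w(0))$, and $w(t)$ converges with error $O(e^{-\alpha\mu t})$.*

*Proof.* We have $\dot f\le-\alpha\|\nabla f\|^2\le-2\alpha\mu f$ and $\|\dot w\|=O(\sqrt f)$. Integrating gives both claims. ∎

We also use the following standard results.

**Lemma 2.**

*(a) [13] Consider the gradient flow of a real-analytic function in a smooth Riemannian metric. Every trajectory that stays in a compact set converges to a critical point.*

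*(b) For a smooth vector field, call an equilibrium linearly unstable if its Jacobian has an eigenvalue with positive real part. The initial points whose trajectories converge to linearly unstable equilibria form a Lebesgue null set.*

Part (b) follows from the center-stable manifold theorem and a countable covering, as in [11]. The equilibria need not be isolated.

**Lemma 3** [10, 19]. *Fix $\Psi$, and let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $\Psi^{-1/2}S\Psi^{-1/2}$. Then $G$ minimizes $\ell(\cdot,\Psi)$ if and only if, for some corresponding orthonormal eigenvectors $u_i$,*

$$\Psi^{-1/2}GG^T\Psi^{-1/2}=\sum_{i\le k}(\lambda_i-1)_+\,u_iu_i^T .$$

## 4 Linear Convergence with Fixed Noise Variances

Throughout this section $b=0$, the rates $a,c,d>0$ are arbitrary, and the recognition model is either lateral or factorial.

### 4.1 A Single Objective for Both Phases

Define

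$$J(w)=\mathrm{KL}\big(p(x,y)\,\big\|\,\mathcal N(x;0,S)\,q(y\mid x)\big).$$

The sleep phase descends $J$ by design. We show that the wake phase does so as well.

**Theorem 1.** *There is a smooth, symmetric, positive definite $P(w)$ such that $h=-P\nabla J$. It is block diagonal with respect to the generative and recognition parameters, so each phase separately descends $J$. The sublevel sets of $J$ are compact in $\mathcal W$, and every trajectory of (2) converges to a critical point of $J$.*

*Proof.* Up to a constant,

$$J=\tfrac12\mathrm{tr}(S^{-1}C)+\tfrac12\sum_i\Big(\log s_i+\frac{\mathbb E\tilde e_i^2}{s_i}\Big),\qquad \mathbb E\tilde e\tilde e^T=(N-RG)(N-RG)^T+R\Psi R^T.\tag{3}$$

Differentiating shows that the mean sleep updates are

$$\dot R=-c\,\Sigma\nabla_RJ,\qquad \dot L=-c\,\Sigma\nabla_LJ,\qquad \dot s_i=-2d\,s_i^2\,\partial_{s_i}J .$$

For the wake phase, set

$$M=\mathbb E yy^T=N^{-1}(RSR^T+\Sigma)N^{-T},\qquad \Lambda=S^{-1}+R^T\Sigma^{-1}R .$$

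Then $\dot G=a(SR^TN^{-T}-GM)$, while (3) gives $\nabla_GJ=\Lambda G-R^T\Sigma^{-1}N$. Since

$$\Lambda SR^TN^{-T}=R^T\Sigma^{-1}(\Sigma+RSR^T)N^{-T}=R^T\Sigma^{-1}NM,$$

we obtain

$$\dot G=-a\,\Lambda^{-1}(\nabla_GJ)\,M.\tag{4}$$

Both $\Lambda$ and $M$ are positive definite. Hence $Z\mapsto\Lambda^{-1}ZM$ is symmetric and positive definite in the Frobenius inner product. This constructs $P$.

By the chain rule for KL divergence, $J\ge K(G):=\mathrm{KL}(\mathcal N(0,C)\,\|\,\mathcal N(0,S))$. Thus $G$ is bounded on each sublevel set. On such a set, the covariance of $(\tilde x,\tilde y)$ is at least $c_0I$ for some $c_0>0$. Writing $R_i,L_i$ for the rows of $R,L$, we get

$$\mathbb E\tilde e_i^2\ge c_0(1+\|R_i\|^2+\|L_i\|^2).$$

Each summand in (3) is therefore bounded below. It diverges if $s_i\to0$, $s_i\to\infty$, or $\|R_i\|+\|L_i\|\to\infty$. This proves compactness. Since $J$ is analytic, Lemma 2(a) gives convergence. ∎

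**Remark.** The usual candidate for a common objective is the free energy $\mathrm{KL}(q\,\|\,p)$. Relating the sleep update to its gradient produces the matrix $CS^{-1}$, whose symmetric part can be indefinite (Section 5). In (4), the two positive definite factors act on opposite sides of the gradient, so this problem does not arise.

### 4.2 Convergence to Maximum Likelihood

Let $\mathcal M$ be the set of $w$ for which $G$ minimizes $\ell(\cdot,\Psi)$ and $q(y\mid x)=p(y\mid x)$. For rates, we use the eigengap condition

$$\lambda_1>\dots>\lambda_k>\max(\lambda_{k+1},1).\tag{5}$$

**Theorem 2.** *From almost every initialization, the trajectory of (2) converges to a point of $\mathcal M$. Under (5), the convergence is linear.*

The proof rests on the following description of $J$, which is proved in Appendix A.

**Lemma 4.** *The set of global minimizers of $J$ is $\mathcal M$. At every other critical point, $\nabla^2J$ has a negative eigenvalue. Under (5), $\mathcal M$ is a compact manifold, and at each of its points the kernel of $\nabla^2J$ equals its tangent space.*

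*Proof of Theorem 2.* At a critical point, the Jacobian of $h$ is $-P\nabla^2J$, which is similar to $-P^{1/2}(\nabla^2J)P^{1/2}$. Every critical point outside $\mathcal M$ is therefore linearly unstable. Theorem 1 and Lemma 2(b) give the first claim.

Under (5), Lemma 4 and Taylor's theorem show that $J-\min J$ and $\|\nabla J\|^2$ are both comparable to $\mathrm{dist}(w,\mathcal M)^2$ near $\mathcal M$. Lemma 1 then applies to the tail of the trajectory. ∎

The posterior covariance is $(I+G^T\Psi^{-1}G)^{-1}$. In the factorial model it must be diagonal on $\mathcal M$, which gives the following.

**Corollary 1.** *Under (5), from almost every initialization of the factorial model, the columns of $\Psi^{-1/2}G$ converge linearly to the vectors $\pm\sqrt{\lambda_i-1}\,u_i$, $i\le k$, in some order.*

Thus lateral connections are unnecessary in this setting. The generative model rotates until its posterior factorizes.

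### 4.3 Convergence of the Stochastic Algorithm

**Theorem 3.** *Assume (5). There is $\gamma>0$ with the following property. For almost every $w_0$, every $\delta\in(0,1)$ and all sufficiently large $t_0$, the iterates (1) with $\eta_t=2/(\gamma(t+t_0))$ satisfy*

$$\mathbb E\big[\mathrm{dist}(w_t,\mathcal M)^2\,\mathbf 1_{\mathcal A}\big]=O(1/t)$$

*for an event $\mathcal A$ of probability at least $1-\delta$.*

The proof is in Appendix B. Each round uses one data point, so this is the parametric rate. No projection or separation of time scales is needed.

## 5 Local Convergence with Learned Noise Variances

We now take $b>0$ and $k=1$, and we write $g=G$, $r=R^T$ and $s=s_1$. With $m=r^TSr+s$ and $\beta=1-g^Tr$, consider

$$
\begin{aligned}
\dot g&=a(Sr-mg), &\qquad \dot\psi_j&=b\big(S_{jj}-2g_j(Sr)_j+mg_j^2-\psi_j\big),\\
\dot r&=c\,D(\beta g-\Psi r), & \dot s&=d\,(\beta^2+r^T\Psi r-s),
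\end{aligned}\tag{6}
$$

where $D$ is a positive diagonal matrix. The mean dynamics (2) are the case $D=I$.

A constant $D$ describes a change of units. If $(g,\Psi,r,s)$ solves (6), then $(D^{1/2}g,D\Psi,D^{-1/2}r,s)$ solves (2) for the covariance $D^{1/2}SD^{1/2}$. This change preserves $\ell$.

The posterior has weights $\bar r=C^{-1}g$ and variance $\bar s=1-g^T\bar r$. The free energy is

$$F=\mathrm{KL}\big(\mathcal N(x;0,S)q(y\mid x)\,\|\,p\big)=\ell+\frac12\Big[\frac{s+(r-\bar r)^TS(r-\bar r)}{\bar s}-\log\frac s{\bar s}-1\Big].\tag{7}$$

**Lemma 5.** *The equilibria of (6) in $\mathcal W$ are the critical points of $\ell$, completed by $r=\bar r$ and $s=\bar s$. At an equilibrium, $m=1$, $Sr=g$ and $\Psi r=sg$. The Jacobian there, in the order $(g,\psi,r,s)$, is $-P_F\nabla^2F$, where*

$$P_F=\mathrm{diag}\big(a\Psi,\ 2b\Psi^2,\ cs\,DCS^{-1},\ 2ds^2\big).$$

*Moreover, $\nabla^2F$ and $\nabla^2\ell$ have the same numbers of negative and zero eigenvalues.*

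*Proof.* As a function of $(g,\psi)$, $F$ equals $\frac12\sum_j(\log\psi_j+\mathbb Ee_j^2/\psi_j)$ plus a constant. Hence $\dot g=-a\Psi\nabla_gF$ and $\dot\psi=-2b\Psi^2\nabla_\psi F$. By (7),

$$\dot r=-cDC(r-\bar r)=-c\bar s\,DCS^{-1}\nabla_rF,\qquad \dot s=-2ds\bar s\,\partial_sF+d\,(r-\bar r)^TC(r-\bar r).$$

These formulas identify the equilibria. They also give the Jacobian, because the last term is quadratic in $r-\bar r$.

In the coordinates $(g,\psi,r-\bar r,s-\bar s)$, the Hessian of (7) is the direct sum of $\nabla^2\ell$ and a positive definite matrix. Finally, at an equilibrium $\beta=s$, $\Psi r=\beta g$ and $Sr=mg$. Thus $m=m(1-s)+s$, which forces $m=1$. ∎

**Theorem 4.** *Let $(g,\Psi)$ be a global minimizer of $\ell$ with $\Psi\succ0$ and $\nabla^2\ell\succ0$. The corresponding equilibrium of (6) is locally exponentially stable in each of the following cases:*

*(a) $S=C$, with arbitrary rates and $D$;*

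*(b) $D$ is a positive multiple of $\Psi^{-1}$, with arbitrary rates;*

*(c) $b$ is sufficiently small, given $S,D,a,c,d$.*

*Proof.* Let $H=\nabla^2F\succ0$. If $P_F+P_F^T\succ0$, then Lemma 1 with $f(z)=\frac12z^THz$ shows that the linearization is exponentially stable. In case (a), $DCS^{-1}=D$. In case (b), Lemma 5 gives

$$\Psi^{-1}CS^{-1}=S^{-1}+\Psi^{-1}gg^TS^{-1}=S^{-1}+rr^T/s\succ0 .$$

For (c), change units so that $D=I$. We first verify (5). At equilibrium $S_{jj}=g_j^2+\psi_j$, so $\sum_j\lambda_j\ge n$ and $\lambda_1\ge1$. If $\lambda_1=1$, then $g=0$, $S=\Psi$ and $\nabla_g^2\ell=0$. If $\lambda_1=\lambda_2>1$, the minimizer is not isolated, by Lemma 3. Both cases are excluded, so (5) holds.

Partition the variables into $\psi$ (block 1) and the rest (block 2). Block $(2,2)$ of the Jacobian is the Jacobian for fixed variances. Its eigenvalues are negative by Theorem 1 and Lemma 4, since $\mathcal M$ consists of two points. The rows of block 1 are proportional to $b$. As $b\to0$, the remaining eigenvalues divided by $b$ therefore tend to those of the Schur complement

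$$-2\Psi^2\big(H_{11}-H_{12}H_{22}^{-1}H_{21}\big).$$

These eigenvalues are negative. ∎

**Remark.** Case (a) reflects the familiar fact that the two KL divergences agree to second order at a perfect fit. Case (b) can be enforced by dividing the sleep update of $r_j$ by the current $\psi_j$. Letting $D$ depend on the state in this way does not change the Jacobian at an equilibrium.

## 6 Limit Cycles with Learned Noise Variances

We now show that the unmodified algorithm can fail, and that case (a) of Theorem 4 does not extend uniformly to approximate fits.

**Theorem 5.** *Let $n=4$ and $k=1$. For all $a,b,c,d>0$ and $\ell_0>0$, there is a nonempty open set of covariances $S$ for which the following hold.*

1. *Up to the sign of $g$, the function $\ell$ has a unique global minimizer, even if zero noise variances are allowed. At this minimizer, $\Psi\succ0$, $\nabla^2\ell\succ0$ and $\ell<\ell_0$.*
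2. *The corresponding equilibria of (2) are linearly unstable. Hence almost no trajectory converges to a maximum likelihood estimate.*
3. *The system (2) has a nonconstant, hyperbolic, attracting periodic orbit in $\mathcal W$.*

We outline the construction here and give the full proof in Appendix C.

*Proof sketch.* Two correlated variables can be fitted exactly by a curve of one-factor models, indexed by an angle $\varphi$. We add two variables whose correlations with the first pair have order $\varepsilon$. They select a unique optimal angle, and they move $\varphi$ on the time scale $\varepsilon^{-2}$.

We choose the units of the third variable so that its recognition weight moves on the same time scale. All other parameters equilibrate quickly. What remains is a planar system for $\varphi$ and the lag of this one weight. The lag can supply negative damping. For suitable correlations, the rescaled planar system converges to a van der Pol oscillator, whose repelling equilibrium corresponds to the maximum likelihood estimate. ∎

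**Corollary 2.** *Let $\Gamma$ be the orbit in Theorem 5. For every $w_0$ in its open basin of attraction, the conclusion of Theorem 3 holds with $\Gamma$ in place of $\mathcal M$.*

Thus decreasing the step size does not remove the failure. The proof is in Appendix B.

**Remark.** The covariance in Theorem 5 depends on the learning rates, and one of its variables has small variance. Equivalently, the data are standardized and one recognition weight learns more slowly than the others. The orbit we construct is small and slow, and we make no claim about how often cycles occur in practice.

## 7 Conclusion

We showed that delta-rule wake-sleep for factor analysis does not converge in general, at any fixed choice of learning rates. The failure requires learning the noise variances. When they are fixed, both phases descend the reverse KL divergence, and almost every trajectory finds a maximum likelihood model together with its exact posterior.

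Two special cases with learned variances are not decided by our results. One is global convergence when the model is exactly correct. The other is convergence on standardized data when all recognition weights share one learning rate.

## References

[1] M. Benaïm. Dynamics of stochastic approximation algorithms. *Séminaire de Probabilités XXXIII*, 1999.

[2] J. Bornschein and Y. Bengio. Reweighted wake-sleep. *ICLR*, 2015.

[3] J. Bornschein, S. Shabanian, A. Fischer and Y. Bengio. Bidirectional Helmholtz machines. *ICML*, 2016.

[4] C. Bredenberg and C. Savin. Desiderata for normative models of synaptic plasticity. arXiv:2308.04988, 2023.

[5] F. Dumortier, J. Llibre and J. C. Artés. *Qualitative Theory of Planar Differential Systems*. Springer, 2006.

[6] N. Fenichel. Geometric singular perturbation theory for ordinary differential equations. *Journal of Differential Equations* 31, 1979.

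[7] G. E. Hinton, P. Dayan, B. J. Frey and R. M. Neal. The "wake-sleep" algorithm for unsupervised neural networks. *Science* 268, 1995.

[8] S. Ikeda, S. Amari and H. Nakahara. Convergence of the wake-sleep algorithm. *NIPS*, 1998.

[9] D. P. Kingma and M. Welling. Auto-encoding variational Bayes. *ICLR*, 2014.

[10] D. N. Lawley and A. E. Maxwell. *Factor Analysis as a Statistical Method*. 2nd edition, Butterworths, 1971.

[11] J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan and B. Recht. First-order methods almost always avoid strict saddle points. *Mathematical Programming* 176, 2019.

[12] D. Lipshutz and R. J. Lipshutz. Global stability of a Hebbian/anti-Hebbian network for principal subspace learning. arXiv:2601.13170, 2026.

[13] S. Łojasiewicz. Sur les trajectoires du gradient d'une fonction analytique. *Seminari di Geometria*, Bologna, 1984.

[14] J. Lucas, G. Tucker, R. Grosse and M. Norouzi. Don't blame the ELBO! A linear VAE perspective on posterior collapse. *NeurIPS*, 2019.

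[15] P. Mertikopoulos, N. Hallak, A. Kavis and V. Cevher. On the almost sure convergence of stochastic gradient descent in non-convex problems. *NeurIPS*, 2020.

[16] R. M. Neal and P. Dayan. Factor analysis using delta-rule wake-sleep learning. *Neural Computation* 9, 1997.

[17] B. T. Polyak. Gradient methods for minimizing functionals. *Zh. Vychisl. Mat. Mat. Fiz.* 3, 1963.

[18] A. Radhakrishnan, M. Belkin and C. Uhler. Linear convergence of generalized mirror descent with time-dependent mirrors. arXiv:2009.08574, 2020.

[19] M. E. Tipping and C. M. Bishop. Probabilistic principal component analysis. *Journal of the Royal Statistical Society B* 61, 1999.

## Appendix

### A. Proof of Lemma 4

Replacing $x$ by $\Psi^{-1/2}x$ is a linear change of parameters that preserves $J$. We may therefore assume $\Psi=I$.

**Eliminating the recognition model.** Fix $G$. By (3), $J$ has exactly one critical point in the recognition parameters. At this point each unit has its least squares weights, and $s_i$ is the residual variance. It is a nondegenerate minimum and depends smoothly on $G$.

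Let $\bar J(G)$ be the minimum value. The critical points of $J$ and $\bar J$ correspond. Since $\nabla^2\bar J$ is a Schur complement of $\nabla^2J$, the two Hessians have the same numbers of negative and zero eigenvalues.

Let $V=(I+G^TG)^{-1}$ be the posterior covariance. The chain rule gives $\bar J=K+T$, where

$$K(G)=\tfrac12\big[\mathrm{tr}(G^TS^{-1}G)-\log\det(I+G^TG)\big]+\text{const}$$

and $T$ is the smallest achievable value of $\mathbb E_p\mathrm{KL}(p(y\mid x)\,\|\,q(y\mid x))$. The lateral model represents the posterior by Cholesky factorization, so there $T=0$. In the factorial model,

$$T=\tfrac12\Big[\sum_i\log V_{ii}-\log\det V\Big]\ge0,$$

with equality exactly when $V$ is diagonal.

**Critical points.** Let $G$ be critical for $\bar J$. Suppose first that the model is factorial and $V_{ij}\ne0$ for some $i\ne j$. Rotate columns $i,j$ through an angle $\theta$. This preserves $K$, $\det V$ and the other diagonal entries of $V$. It changes $V_{ii}V_{jj}$ to

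$$\tfrac14\big[(V_{ii}+V_{jj})^2-v(\theta)^2\big],\qquad v(\theta)=(V_{ii}-V_{jj})\cos2\theta+2V_{ij}\sin2\theta .$$

Since $v'(0)\ne0$, criticality forces $v(0)=0$. The second derivative of $\bar J$ along the rotation is then negative.

It remains to consider $G$ with orthogonal columns $g_i$. In the lateral model this entails no loss, since $K$ is invariant under $G\mapsto GO$ for orthogonal $O$. Now $T$ is at its minimum, so

$$\nabla K=S^{-1}G-GV=0 .$$

Put $\nu_i=1+\|g_i\|^2$. Each nonzero $g_i$ is an eigenvector of $S$ with eigenvalue $\nu_i$. On matrices with orthogonal columns,

$$\bar J=\tfrac12\sum_i\big[g_i^TS^{-1}g_i-\log(1+\|g_i\|^2)\big]+\text{const}.$$

Suppose that a unit eigenvector $u$ of $S$ is orthogonal to all columns and has eigenvalue $\lambda>\nu_i$ for some $i$.

- If $g_i\ne0$, rotating $g_i$ toward $u$ gives second derivative $\|g_i\|^2(1/\lambda-1/\nu_i)<0$.
- If $g_i=0$, the path $g_i=\theta u$ gives second derivative $1/\lambda-1<0$.

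Both paths keep the columns orthogonal. If there is no such $u$, then $G$ has the form in Lemma 3. All matrices of that form with $T=0$ have the same value of $\bar J$. A global minimizer exists and has no negative curvature, so this value is the minimum. This proves the first two claims.

**Nondegeneracy.** Assume (5). The minimizers of $K$ form one orbit $\{GO\}$, where $G$ has columns $\sigma_iu_i$ with $\sigma_i=\sqrt{\lambda_i-1}$. Let $Z$ be a perturbation of $G$, and let $Z_{ji}$ be the component of its $i$th column along $u_j$. Then

$$
\begin{aligned}
\nabla^2K[Z,Z]&=\mathrm{tr}\big(Z^T(S^{-1}-C^{-1})Z\big)+\tfrac12\big\|C^{-1/2}(ZG^T+GZ^T)C^{-1/2}\big\|_F^2\\
&=\sum_{i\le k<j}\Big(\frac1{\lambda_j}-\frac1{\lambda_i}\Big)Z_{ji}^2+\frac12\sum_{i,j\le k}\frac{(Z_{ij}\sigma_j+Z_{ji}\sigma_i)^2}{\lambda_i\lambda_j}.
\end{aligned}
$$

The kernel is $\{G\Omega:\Omega^T=-\Omega\}$, the tangent space of the orbit. This settles the lateral case.

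In the factorial case, the minimizers are the finitely many signed column permutations of $G$. Along $Ge^{\theta\Omega}$, an off-diagonal entry of $V$ equals $\theta\,\Omega_{ij}(1/\lambda_i-1/\lambda_j)+O(\theta^2)$, and

$$T=\frac14\sum_{i\ne j}\frac{V_{ij}^2}{V_{ii}V_{jj}}+O(\theta^3).$$

Thus $\nabla^2T\succeq0$ is positive definite on the kernel of $\nabla^2K$, and $\nabla^2\bar J\succ0$. ∎

### B. Proof of Theorem 3 and Corollary 2

We prove both statements together. Let $\Gamma$ denote either $\mathcal M$ or the periodic orbit, and let $w_0$ be any point whose trajectory $w(\tau)$ under (2) approaches $\Gamma$.

**A local Lyapunov function.** Near $\Gamma$ there is a smooth $f$, comparable to $\mathrm{dist}(\cdot,\Gamma)^2$, such that

$$\langle\nabla f,h\rangle\le-\gamma f\tag{8}$$

for some $\gamma>0$. For $\mathcal M$, take $f=J-\min J$, as in the proof of Theorem 2.

For the periodic orbit, let $\Phi_\tau$ denote the flow. By hyperbolicity, there is $\tau_0>0$ such that $\Phi_{\tau_0}$ at least halves the squared distance to $\Gamma$ near $\Gamma$. Take

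$$f(w)=\int_0^{\tau_0}\mathrm{dist}(\Phi_\tau w,\Gamma)^2\,d\tau .$$

This function is comparable to the squared distance. Its derivative along the flow is at most $-\frac12\mathrm{dist}(w,\Gamma)^2$, which gives (8).

Choose $f_0>0$ so small that $\{f\le2f_0\}$ is compact in this neighborhood. Compose $f$ with a smooth nondecreasing function that is the identity on $[0,f_0]$ and constant on $[2f_0,\infty)$, and extend by that constant. The new $f$ has a globally bounded Hessian, and (8) holds on $\mathcal U=\{f<f_0\}$.

The fourth moment assumption makes $\mathbb E[\|U_t\|^2\mid w_t]$ bounded on compact sets. Hence, for $w_t\in\mathcal U$,

$$\mathbb E[f(w_{t+1})\mid w_t]\le(1-\gamma\eta_t)f(w_t)+C_1\eta_t^2 .\tag{9}$$

For large $t_0$ we have $\eta_t\max(b,d)<1$, so all iterates remain in $\mathcal W$.

**Reaching $\mathcal U$.** Choose $\tau_1$ with $f(w(\tau_1))<\delta f_0/8$. Let $t_1$ be the first index with $\sum_{t<t_1}\eta_t\ge\tau_1$. Stop the iterates when they leave a compact neighborhood of $w([0,\tau_1+1])$.

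The stopped martingale $\sum_t\eta_t(U_t-h(w_t))$ has second moment $O(\sum_t\eta_t^2)$, which tends to zero as $t_0\to\infty$. Doob's inequality and the discrete Grönwall inequality show that the iterates track $w(\cdot)$ uniformly up to $t_1$, in probability. For large $t_0$, the event

$$\mathcal A_1=\{f(w_{t_1})\le\delta f_0/4\}$$

therefore has probability at least $1-\delta/2$.

**Remaining in $\mathcal U$.** Sum (9) from $t_1$ until the first exit from $\mathcal U$, at which $f\ge f_0$. For large $t_0$,

$$f_0\,\Pr(\mathcal A_1\text{ and an exit occurs})\le\delta f_0/4+C_1\sum_t\eta_t^2\le\delta f_0/2 .$$

Let $\mathcal A$ be the event that $\mathcal A_1$ holds and no exit occurs. Then $\Pr(\mathcal A)\ge1-\delta$.

**The rate.** For $t\ge t_1$, let $I_t$ indicate that $\mathcal A_1$ holds and no exit has occurred by time $t$. Set $v_t=\mathbb E[f(w_t)I_t]$. Since $I_{t+1}\le I_t$, (9) gives

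$$v_{t+1}\le\Big(1-\frac2{t+t_0}\Big)v_t+\frac{C_2}{(t+t_0)^2}.$$

By induction, $v_t\le C_3/(t+t_0)$ with $C_3=\max(C_2,(t_1+t_0)v_{t_1})$. The conclusion follows because $\mathbf 1_{\mathcal A}\le I_t$ and $f$ is comparable to the squared distance on $\mathcal U$. ∎

### C. Proof of Theorem 5

We use two classical results.

**Fenichel's theorem** [6]. Let $\dot w=h_0(w)+\epsilon h_1(w)+O(\epsilon^2)$ be a smooth family of systems. Let $\mathcal Z$ be a compact manifold with boundary that consists of zeros of $h_0$. Suppose that along $\mathcal Z$ the Jacobian of $h_0$ has exactly $\dim\mathcal Z$ zero eigenvalues, and that the others have negative real parts. The *reduced field* is the projection of $h_1$ onto the tangent space of $\mathcal Z$ along the range of that Jacobian.

For small $\epsilon>0$, there is a nearby locally invariant attracting manifold. It contains all equilibria near any fixed interior point of $\mathcal Z$. In the time $\epsilon t$, the vector field on it converges in $C^1$ to the reduced field. In particular, an interior hyperbolic source of the reduced field persists as a locally unique, linearly unstable equilibrium. An interior hyperbolic attracting cycle persists as a hyperbolic attracting cycle of the full system.

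**The van der Pol equation** (see [5]). For $c_1,c_2,c_3>0$, the equation $\ddot X-c_1(1-c_2X^2)\dot X+c_3X=0$ has a hyperbolic source at the origin and a hyperbolic attracting limit cycle.

#### Step 1: The covariance

Write $\mathbf n(\varphi)=(\cos\varphi,\sin\varphi)^T$. Let $\mathbf k_1=\mathbf n(\pi/6)$ and $\mathbf k_2=\mathbf n(-\pi/6)$, and let $Q$ have rows $\mathbf k_1^T,\mathbf k_2^T$. The vectors $\mathbf k_3,\mathbf k_4\in\mathbb R^2$ and a number $\kappa>0$ will be chosen in Step 4, independently of $\varepsilon$.

Below, $i\in\{1,2\}$ and $j\in\{3,4\}$. Put $A_{ji}=\mathbf k_j^T\mathbf k_i$ and

$$S_\varepsilon=\begin{pmatrix}QQ^T&\varepsilon A^T\\ \varepsilon A&I_2\end{pmatrix},\qquad QQ^T=\begin{pmatrix}1&1/2\\1/2&1\end{pmatrix},\qquad D=\mathrm{diag}(1,1,\kappa\varepsilon^2,1).$$

For small $\varepsilon$, $S_\varepsilon\succ0$. The covariance in the theorem will be $D^{1/2}S_\varepsilon D^{1/2}$. By the change of units in Section 5, it suffices to study (6) with $S_\varepsilon$ and $D$.

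Set $\hat g_j=g_j/\varepsilon$ and $\hat r_j=r_j/\varepsilon$. From now on, $g,\psi,r$ without subscripts denote the first two coordinates. With

$$m_1=2\hat r^TAr+\|\hat r\|^2,\qquad m=r^TQQ^Tr+s+\varepsilon^2m_1,\qquad\beta=1-g^Tr-\varepsilon^2\hat g^T\hat r,$$

the system becomes

$$
\begin{aligned}
\dot g&=a\big(QQ^Tr+\varepsilon^2A^T\hat r-mg\big),\\
\dot\psi_i&=b\big(1-2g_i(QQ^Tr+\varepsilon^2A^T\hat r)_i+mg_i^2-\psi_i\big),\\
\dot r_i&=c(\beta g_i-\psi_ir_i),\\
\dot s&=d\Big(\beta^2+\sum_i\psi_ir_i^2+\varepsilon^2\sum_j\psi_j\hat r_j^2-s\Big),\\
\dot{\hat g}&=a(Ar+\hat r-m\hat g),\\
\dot\psi_j&=b(1-\psi_j)+O(\varepsilon^2),\\
\dot{\hat r}_j&=cD_{jj}(\beta\hat g_j-\psi_j\hat r_j).
\end{aligned}\tag{10}
$$

It is polynomial in the state and in $\epsilon=\varepsilon^2$.

#### Step 2: The manifold of equilibria

At $\varepsilon=0$, the block $\xi=(g,\psi,r,s)\in\mathbb R^7$ follows wake-sleep for the covariance $QQ^T$. This block has a curve $\xi(\varphi)$ of exact fits, defined for $|\varphi|<\pi/6$ by

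$$\rho=\frac2{1+2\cos2\varphi},\quad g=\sqrt\rho\,Q\mathbf n(\varphi),\quad\psi_i=1-g_i^2,\quad r=\sqrt\rho\,Q^{-T}\mathbf n(\varphi),\quad s=1-\rho .$$

Indeed, $g_1g_2=\rho\cos(\varphi-\pi/6)\cos(\varphi+\pi/6)=1/2$, and $0<\rho<1$.

Let $u_j(\varphi)=\mathbf k_j^T\mathbf n(\varphi)$ and $v=Ar$, so that $v_j=\sqrt\rho\,u_j$ on the curve. At $\varepsilon=0$, the system (10) has the two-dimensional manifold of equilibria

$$\xi=\xi(\varphi),\qquad\psi_3=\psi_4=1,\qquad\hat g=v+\hat r,\qquad\hat r_3=\frac s{\sqrt\rho}(u_3+z),\qquad\hat r_4=\frac s{\sqrt\rho}u_4,\tag{11}$$

with coordinates $(\varphi,z)$. The Jacobian there is block triangular, with the following diagonal blocks.

- The $\xi$ block is $-P_F\nabla^2F$ by Lemma 5. Here $P_F$ is positive diagonal, because the fit is exact. The map $(g,\psi)\mapsto C$ has rank three, so $\nabla^2F\succeq0$ has a one-dimensional kernel. This block has one zero eigenvalue and six negative ones.
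- The variables $\psi_3,\psi_4,\hat g_3,\hat r_3$ contribute $-b,-b,-a,0$.
- The pair $(\hat g_4,\hat r_4)$ contributes $\begin{pmatrix}-a&a\\cs&-c\end{pmatrix}$, which has negative trace and determinant $ac\rho>0$.

Fenichel's theorem therefore applies to compact pieces of (11).

#### Step 3: The reduced system

Primes denote derivatives in $\varphi$, and dots now refer to the time $\varepsilon^2t$. The range of the Jacobian is annihilated by two covectors: the coordinate $\hat r_3$, and $(P_F^{-1}\xi')^T$ acting on the $\xi$ block. Put

$$\omega(\varphi)=\xi'^TP_F^{-1}\xi'>0 .$$

This smooth function depends on $a,b,c,d$, but not on $\mathbf k_3,\mathbf k_4,\kappa$. Applying the second covector to the terms of order $\varepsilon^2$ in (10) gives

$$
\begin{aligned}
\omega\dot\varphi={}&\sum_i\frac{g_i'}{\psi_i}\big((A^T\hat r)_i-m_1g_i\big)+\sum_i\frac{\psi_i'}{2\psi_i^2}\big(m_1g_i^2-2g_i(A^T\hat r)_i\big)\\
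&-\frac{g^Tr'}s\,\hat g^T\hat r+\frac{s'}{2s^2}\big(\|\hat r\|^2-2s\,\hat g^T\hat r\big).
\end{aligned}
$$

The first line equals $\sum_i(A^T\hat r)_i(g_i/\psi_i)'-\frac{m_1}2\big(\sum_ig_i^2/\psi_i\big)'$. Along the curve,

$$g_i/\psi_i=r_i/s,\qquad\sum_ig_i^2/\psi_i=1/s-1,\qquad g^Tr'=\rho'/2=-s'/2 .$$

The first line is therefore $\hat r^Tv'/s+s'\|\hat r\|^2/(2s^2)$. Adding the second line and using $\hat g=v+\hat r$, we obtain

$$\omega\dot\varphi=\sum_j\Big[\frac{\hat r_jv_j'}s-\frac{s'\hat r_jv_j}{2s}+\frac{s'(2-s)}{2s^2}\hat r_j^2\Big].$$

Define

$$B=\frac{s'(1+\rho)}{2\rho},\qquad W=\tfrac12(u_3^2+u_4^2),\qquad\alpha_1=u_3'+Bu_3,\qquad\alpha_2=u_3'+\frac Bs\,u_3 .$$

Substituting (11), the summand for $j=4$ is $u_4u_4'$, and the summand for $j=3$ is $(u_3+z)(u_3'+Bz)$.

The first covector gives $\dot{\hat r}_3=\kappa c(s\hat g_3-\hat r_3)=-\kappa c\rho\,(s/\sqrt\rho)\,z$. Since $(\log(s/\sqrt\rho))'=B/s$, the reduced system is

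$$\omega\dot\varphi=W'+\alpha_1z+Bz^2,\qquad\dot z=-\kappa c\rho\,z-\Big(\alpha_2+\frac Bs z\Big)\dot\varphi .\tag{12}$$

#### Step 4: A van der Pol limit

Take $\mathbf k_3=\mathbf n(\theta)$, so that $u_3=\cos(\varphi-\theta)$. We have $s(0)=1/3$, $B(0)=0$ and $B'(0)=-20/9$. Hence

$$\alpha_1=\theta-\tfrac{29}9\varphi+O(\theta^2+\varphi^2),\qquad\alpha_2=\theta-\tfrac{23}3\varphi+O(\theta^2+\varphi^2).$$

Let $\Delta(\varphi)=\alpha_1\alpha_2/(\omega\rho)$. When $\theta=0$, we have $\Delta''(0)>0$. Thus $\Delta''>0$ on a fixed interval around $0$ for all small $\theta$. For small $\theta>0$, this interval contains two distinct zeros of $\Delta$, at $9\theta/29+O(\theta^2)$ and $3\theta/23+O(\theta^2)$.

Fix such a $\theta$. Between these zeros, $\Delta$ has a minimum at some $\varphi_*\in(-\pi/6,\pi/6)$, and

$$\Delta(\varphi)=-\kappa_0+\chi(\varphi-\varphi_*)^2+O(|\varphi-\varphi_*|^3),\qquad\kappa_0,\chi>0 .$$

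For a small $\nu>0$, set $\kappa=(\kappa_0-\nu^2)/c$. Identify $\mathbb R^2$ with $\mathbb C$, and choose $\mathbf k_4$ so that $\mathbf k_3^2+\mathbf k_4^2=\nu^4e^{2\mathrm i\varphi_*}$. Since $u_j^2=\frac12|\mathbf k_j|^2+\frac12\mathrm{Re}(\mathbf k_j^2e^{-2\mathrm i\varphi})$, this gives

$$W(\varphi)=\text{const}+\tfrac14\nu^4\cos2(\varphi-\varphi_*).\tag{13}$$

Substitute $\varphi=\varphi_*+\nu X$ and $z=\nu^3Z$. Then

$$W'=-\nu^5X+O(\nu^7),\qquad \kappa c+\Delta=\nu^2(\chi X^2-1)+O(\nu^3),$$

and the second equation of (12) reads $\dot z=-\rho(\kappa c+\Delta)z-\alpha_2W'/\omega+O(\nu^6)$. In the time $\nu^2\varepsilon^2t$, the system becomes

$$\dot X=\frac{\alpha_1}\omega Z+O(\nu),\qquad\dot Z=\rho(1-\chi X^2)Z+\frac{\alpha_2}\omega X+O(\nu).$$

The coefficients are evaluated at $\varphi_*$, and the errors are uniform in $C^1$ on compact sets. At $\nu=0$, using $\alpha_1\alpha_2=-\kappa_0\omega\rho\ne0$, this system is equivalent to

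$$\ddot X-\rho(1-\chi X^2)\dot X+\frac{\kappa_0\rho}\omega X=0 .$$

This is the van der Pol equation. Fix $\nu>0$ small enough that its source and its cycle persist. Then (12) has a hyperbolic source at $(\varphi_*,0)$ and a hyperbolic attracting cycle in $|\varphi|<\pi/6$.

By Fenichel's theorem, for all small $\varepsilon>0$ the system (10) has a hyperbolic attracting cycle on which all variances are positive. This proves claim 3. The system also has a unique equilibrium near the point $(\varphi_*,0)$ of (11), and that equilibrium is linearly unstable.

#### Step 5: The unstable equilibrium maximizes the likelihood

Minimize $\ell$ for $S_\varepsilon$ over all models with nonnegative noise variances and $C\succ0$. A minimizer exists: on a sublevel set, $C$ and $C^{-1}$ are bounded, and the diagonal of $C$ bounds the parameters.

The model $C=S_0$ has $\ell=O(\varepsilon^2)$. Hence, as $\varepsilon\to0$, all minimizers approach the set $\{C=S_0\}$. On that set $g_1g_2=1/2$ and $g_3=g_4=0$. Up to sign, it is the arc of Step 2 together with its endpoints $\varphi=\pm\pi/6$.

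To treat the endpoints, extend the arc to $|\varphi|\le\pi/5$ by allowing negative $\psi_i$. The function $\ell$ is still analytic near the extended arc, because $C\succ0$ there. As coordinates, use the polar angle $\varphi$ of $Q^{-1}g$ and

$$Y=\big(C_{11}-1,\ C_{22}-1,\ C_{33}-1,\ C_{44}-1,\ C_{12}-\tfrac12,\ g_3,\ g_4\big).$$

The quadratic part of $\ell$ is $\frac14\|S_0^{-1/2}(C-S_\varepsilon)S_0^{-1/2}\|_F^2$. Therefore

$$\ell=\mathcal Q(Y_1,\dots,Y_5)+\tfrac12\sum_j\big\|g_j\sqrt\rho\,\mathbf n(\varphi)-\varepsilon\mathbf k_j\big\|^2+O\big((\|Y\|+\varepsilon)^3\big),$$

where $\mathcal Q$ is a positive definite quadratic form.

For small $Y$ and $\varepsilon$, the function $\ell$ is thus strongly convex in $Y$, uniformly in $\varphi$. By the implicit function theorem, its minimizer $Y(\varphi,\varepsilon)=O(\varepsilon)$ is smooth, and $g_j=\varepsilon u_j/\sqrt\rho+O(\varepsilon^2)$. The minimum value is

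$$\varepsilon^2\Big(\tfrac12\sum_j\|\mathbf k_j\|^2-W(\varphi)\Big)+O(\varepsilon^3),$$

with the error bound holding in $C^2$ as a function of $\varphi$.

By (13), $\varphi_*$ is the unique maximizer of $W$ on $|\varphi|\le\pi/5$, and it is nondegenerate. For small $\varepsilon$, the function $\ell$ therefore has a unique minimizer near the extended arc. Its Hessian is positive definite, and its angle tends to $\varphi_*$. Since $|\varphi_*|<\pi/6$, its variances are positive, so it is the global minimizer up to sign. Its value is $O(\varepsilon^2)$, which is less than $\ell_0$ for small $\varepsilon$. This proves claim 1.

By Lemma 5, this minimizer gives an equilibrium with $\hat g_j\to u_j/\sqrt\rho$ and $\hat r_j=s\hat g_j/\psi_j\to su_j/\sqrt\rho$. It tends to the point $(\varphi_*,0)$ of (11), so it is the unstable equilibrium from Step 4. Reversing the signs of all generative and recognition weights is a symmetry of (6), so the other maximum likelihood equilibrium is unstable too. Lemma 2(b) now proves claim 2.

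Finally, fix $\varepsilon$ and return to the original units. A nondegenerate global minimizer that is unique up to sign persists under small changes of $S$, by compactness and the implicit function theorem. So do the strict bound $\ell<\ell_0$, the linear instability and the hyperbolic cycle. All three claims therefore hold on an open set of covariances. ∎
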